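# Two-Node Game of Coding with a Committed Estimator: Full Liveness for Every Adversary Utility at the Optimal Error 4Δ²

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the vector-valued game of coding, a data collector (DC) receives one honest and one adversarial report of a vector in $\mathbb R^N$. The honest noise is uniform on a ball of radius $\Delta$. Akbari Nodehi, Moradi, Mohajer and Maddah-Ali found the equilibrium when the DC averages the reports and tunes a distance threshold to the adversary's known utility. That equilibrium trades mean squared error (MSE) against probability of acceptance (PA).

We determine how far it can be improved if the DC also commits to its estimator. We allow every decoder that commutes with translations and never rejects two honest reports. One explicit decoder makes truthful reporting the unique best response for *every* utility strictly increasing in MSE and PA. It gives $\mathsf{PA}=1$ and $\mathsf{MSE}=4\Delta^2$ in every dimension, and no decoder in the class guarantees less error for all utilities.

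For a known utility $\log\mathsf{MSE}+\lambda\log\mathsf{PA}$, we characterize the optimal error exactly and show that it can be approached with $\mathsf{PA}=1$. It equals $\Delta^2(1+\Theta(1/(1+\lambda N)))$ when $1+\lambda N\le c\sqrt N$, for a small absolute constant $c$. In contrast, for $\lambda\le1$ and any fixed positive level of liveness, averaging forces error $\Omega(\Delta^2/(\lambda^2N))$ under every acceptance rule in the class.

## I. Introduction

Suppose a DC assigns the same approximate computation to two workers, one of which is adversarial. Classical coding can then detect a large discrepancy, but the adversary can always force a rejection. The game of coding [2] replaces this worst-case adversary by a rational one, who wants a large error but also wants the result accepted. The DC, typically a smart contract, publishes its rule first, and the adversary responds.

The existing theory has three main parts.

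- **Known utility.** The scalar game was solved in [2] and extended to many nodes in [3]. The vector game was solved in [1], through a curve $c_\eta(\alpha)$ that gives the largest error attainable at threshold $\eta$ and acceptance probability $\alpha$. Noise that depends on the computed value gives the adversary no advantage [6].
- **Unknown utility.** The best threshold depends on the adversary's utility. For scalars, it is learned from repeated play in [4], [5]. The vector case is left open in [1].
- **Iterated computation.** In [7], the threshold is adapted along a training trajectory.

These works optimize the acceptance rule. The estimator is an average or midrange, or the minimum mean square estimator for the adversary's strategy. However, a contract that can commit to a threshold can also commit to an estimator.

### A. Contributions of This Paper

We study the model of [1] over all translation-equivariant decoders that never reject two honest reports.

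1. One decoder gives full liveness and error $4\Delta^2$ against every strictly increasing utility, with no learning. The constant 4 is optimal (Theorem 1).
2. For the utilities $\log\mathsf{MSE}+\lambda\log\mathsf{PA}$ used in all examples of [1], the optimal equilibrium error is given by a one-dimensional variational problem, solved explicitly for $\lambda\ge1$. Full liveness costs nothing, and the DC's own utility plays no role (Theorem 2).
3. We bound that error for all $\lambda\le1$, with a matching lower bound when $1+\lambda N\le c\sqrt N$ (Theorem 3).
4. No acceptance rule achieves this with averaging. For $\lambda\le1$ and a fixed liveness level below one, the thresholds of [1] are order-optimal among averaging decoders (Theorem 4). At $\lambda=1/N$ their error is $\Theta(N\Delta^2)$, against at most $4\Delta^2$ here.

The construction perturbs the DC's own estimate, most strongly when the reports agree. Giving up efficiency to create incentives is a familiar idea, as in money burning [8] and commitment to underuse manipulable data [9]. The closest mechanisms we know are [10], [11]. They add noise that *grows* with disagreement, to punish agents who want accuracy. Ours *shrinks* with disagreement, to reward an agent who wants error. Its quadratic form resembles the payments in [12].

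### B. Organization of the Paper

Section II gives the model and Section III the results. Sections IV–VII prove the theorems. Section VIII revisits the examples of [1], and Section IX concludes. Longer lemma proofs are in the appendices.

### C. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B(r)$ for the closed ball of radius $r$ about the origin of $\mathbb R^N$. Logarithms are natural, and $v\triangleq N/(N+2)\in[1/3,1)$.

## II. Problem Formulation

The ground truth is $U\in\mathbb R^N$. The honest node reports $U+H$, where $H$ is uniform on $\mathcal B(\Delta)$. The adversary reports $U+A$, where $A$ has a law $g$ of its choice. Point masses are allowed. The variables $U,H,A$ are independent, and the DC receives the reports as $Y_1,Y_2$ in uniformly random order.

A **decoder** reads $X=Y_1-Y_2$ and may use fresh randomness. It either rejects, or chooses an offset $\Xi$ and outputs
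$$\hat U=\tfrac12(Y_1+Y_2)+\Xi .$$
These are the rules that commute with translations, so they make no use of the law of $U$.

A decoder is **complete** if it always accepts when $\|X\|\le2\Delta$. This is the requirement behind the restriction $\eta\ge2$ in [1]. It is **averaging** if $\Xi=0$. The decoders of [1] are the averaging decoders that accept exactly when $\|X\|\le\eta\Delta$.

Let $\mathsf{PA}(g)$ be the probability of acceptance, and let $\mathsf{MSE}(g)=\mathbb E[\|\hat U-U\|^2\mid\text{accept}]$. Only strategies with $\mathsf{PA}(g)>0$ are considered. The DC commits to a decoder, and the adversary maximizes $Q_{\rm AD}(\mathsf{MSE},\mathsf{PA})$. As in [1], a utility is **admissible** if it is strictly increasing in both arguments. An **outcome** is the pair $(\mathsf{MSE},\mathsf{PA})$ of a best response. For $\lambda>0$, put
$$Q_\lambda\triangleq\log\mathsf{MSE}+\lambda\log\mathsf{PA}.$$

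By scaling, **we take $\Delta=1$ from now on**, so errors are in units of $\Delta^2$ and $\mathbb E\|H\|^2=v$. For measurable $\mu:\mathbb R^N\to[0,1]$, define
$$P_\mu(a)=\mathbb E\,\mu(a-H),\qquad L_\mu(a)=\tfrac14\mathbb E\big[\|a+H\|^2\mu(a-H)\big].$$
Where $P_\mu(a)>0$, define also
$$M_\mu(a)=\frac{L_\mu(a)}{P_\mu(a)},\qquad h_\mu(a)=\frac{\mathbb E[H\mu(a-H)]}{P_\mu(a)} .$$

The **acceptance function** of a decoder is the mean of its acceptance probabilities at $x$ and $-x$. If it equals $\mu$, then the strategy $A=a$ has $\mathsf{PA}=P_\mu(a)$. If the decoder is averaging, this strategy also has $\mathsf{MSE}=M_\mu(a)$. We drop the subscript when $\mu$ is clear.

## III. Main Results

> **Algorithm 1: The decoder $\mathcal D_m$, for $1<m\le4$.**
>
> 1. Reject if $\|X\|>2$.
> 2. Otherwise put $\gamma=(m-1)/(4-v)$ and output
> $$\hat U=\tfrac12(Y_1+Y_2)+\sqrt{\big(\tfrac14+\gamma\big)\big(4-\|X\|^2\big)}\;\Omega,$$
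> where $\Omega$ is a uniformly random unit vector.
>
> For $N\ge2$, one may instead take $\Omega$ to be the unit vector along $(-X^{(2)},X^{(1)},0,\dots,0)$, where $X^{(i)}$ is the $i$th coordinate of $X$. The decoder is then deterministic.

**Theorem 1.** Let $N\ge1$.

(a) Under $\mathcal D_4$, for every admissible utility, the unique best response is $A=0$. The outcome is $(4,1)$.

(b) For every $\varepsilon>0$ there is $\lambda>0$ such that, for $Q_\lambda$, every outcome of every complete decoder has $\mathsf{MSE}\ge4-\varepsilon$.

Averaging with $\eta=2$ already allows errors approaching 4, but only through attacks that are almost always rejected. The decoder $\mathcal D_4$ offers the same error to an adversary who cooperates. The offer vanishes at the edge of the acceptance region, where those attacks operate. Thus the DC obtains full liveness without raising its worst-case MSE.

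When the utility is known, a smaller offer suffices. Define
$$w_\lambda(p)=\begin{cases}p^{1-\lambda},&\lambda<1,\\ \lambda-(\lambda-1)p,&\lambda\ge1,\end{cases}\qquad m_N^*(\lambda)=\inf_\mu\ \sup_{a:\,P_\mu(a)>0}\frac{L_\mu(a)}{w_\lambda(P_\mu(a))},\tag{1}$$
where $\mu$ ranges over radial functions that equal 1 on $\mathcal B(2)$.

**Theorem 2.** Let $N\ge1$ and $\lambda>0$, and let the adversary's utility be $Q_\lambda$.

(a) Every outcome of every complete decoder has $\mathsf{MSE}\ge m_N^*(\lambda)$.

(b) For each $m>m_N^*(\lambda)$, there is a complete decoder for which best responses exist and all have outcome $(m,1)$.

(c) For $\lambda\ge1$, the infimum in (1) is attained at $\mu=\mathbb 1_{\mathcal B(2)}$. In terms of the kernels $\Phi_N,\Psi_N$ of [1] at $\eta=2$,
$$m_N^*(\lambda)=\max_{0\le z\le3}\frac{\Psi_N(z)}{4\,\big(\lambda-(\lambda-1)\Phi_N(z)\big)} .$$

Consequently, suppose the DC's utility $Q_{\rm DC}$ is continuous, non-increasing in MSE and non-decreasing in PA. Then its supremum over outcomes of complete decoders is $Q_{\rm DC}(m_N^*(\lambda),1)$.

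**Theorem 3.** Let $N\ge1$ and $0<\lambda\le1$.

(a) If $1<m\le4$ and
$$m(m-1)\ge\frac{3(4-v)}{2\lambda(N+2)},\tag{2}$$
then $A=0$ is the unique best response to $\mathcal D_m$ for $Q_\lambda$, with outcome $(m,1)$. Moreover, $m_N^*(\lambda)\le1+9/(1+\lambda N)$.

(b) There is an absolute constant $c>0$ such that $m_N^*(\lambda)\ge1+c/(1+\lambda N)$ whenever $1+\lambda N\le c\sqrt N$.

**Theorem 4.** For each $\alpha_0\in(0,1)$ there are constants $c_0,C_0>0$ such that the following hold for all $N\ge1$ and $0<\lambda\le1$, with utility $Q_\lambda$.

(a) Every outcome of a complete averaging decoder with $\mathsf{PA}\ge\alpha_0$ has $\mathsf{MSE}\ge c_0\big(1+1/(\lambda^2N)\big)$.

(b) For some threshold $\eta\ge2$, the decoder of [1] has best responses, and all of them have $\mathsf{PA}\ge\alpha_0$ and $\mathsf{MSE}\le C_0\big(1+1/(\lambda^2N)\big)$.

**Remark 1.** The positive results require that the DC can commit to its output, and that the adversary values the error of that output. They do not apply if the estimator is re-optimized after the adversary moves. The constants in Theorems 3(b) and 4 are not optimized, and Theorem 3(b) applies only for very large $N$.

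**Remark 2.** Full liveness for all admissible utilities is possible without synthetic noise, at a larger constant. Accept when $\|X\|\le16$. Output a uniformly chosen report if $\|X\|\le14$, and the average otherwise.

Every $a$ with $\|a\|\le15$ is then always accepted and has error at most $(\|a\|^2+v)/2\le113$. At $\|a\|=13$ the error exceeds 84. For $\|a\|>15$ the reports are averaged, so the error is at most $(8+1)^2=81$. The error is continuous on $\mathcal B(15)$, and the best responses are exactly the mixtures of its maximizers there.

## IV. Proof of Theorem 1

### A. Achievability

**Lemma 1.** If $z=\|a\|\in[1,3)$, then
$$\mathbb E\big[4-\|a-H\|^2\ \big|\ \|a-H\|\le2\big]\le(9-z^2)/3 .$$

The proof is in Appendix A.

Consider $\mathcal D_m$ and the strategy $A=a$, with $z=\|a\|$. The error vector is $(a+H)/2+\Xi$. We first show that the cross term in its squared norm has mean zero given acceptance.

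For random $\Omega$ this is immediate. For deterministic $\Omega$, we have $\Omega\perp X=\pm(a-H)$, so $\langle a+H,\Omega\rangle=2\langle a,\Omega\rangle$. This vanishes if $(a^{(1)},a^{(2)})=0$. Otherwise, reflect the first two coordinates of $H$ across the line through $(a^{(1)},a^{(2)})$. This preserves the law of $H$ and the value of $\|X\|$, and it reverses the sign of $\langle a,\Omega\rangle$.

Put $G=4-\|a-H\|^2$. The MSE of the strategy $a$ is therefore the mean, given acceptance, of
$$S=\tfrac14\|a+H\|^2+\big(\tfrac14+\gamma\big)G=1+\langle a,H\rangle+\gamma G.\tag{3}$$

If $z\le1$, the reports are always accepted, and
$$\mathbb ES=1+\gamma(4-v-z^2)=m-\gamma z^2.\tag{4}$$
If $z\ge3$, they are almost surely rejected.

Now let $1<z<3$ and $m=4$, so that $\gamma\le1$. We have $2\langle a,H\rangle=z^2+\|H\|^2-4+G$, and $\|H\|<1$ almost surely. On acceptance $G\ge0$, so $S<\frac12(z^2-1)+\frac32G$. Lemma 1 gives
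$$\mathbb E[S\mid\text{accept}]<\tfrac12(z^2-1)+\tfrac12(9-z^2)=4 .$$

Thus $a=0$ gives $(4,1)$, and every other $a$ with $P(a)>0$ gives error strictly below 4. The MSE of a mixed strategy is the $P$-weighted mean of these errors. Every strategy other than $A=0$ therefore has $\mathsf{MSE}\le4$ and $\mathsf{PA}\le1$, with at least one inequality strict. This proves (a).

### B. The Lower Bound

**Lemma 2.** Let $\mu$ be the average of a decoder's acceptance function over the orthogonal group. If $A$ is uniform on the sphere of radius $\|a\|$, then $\mathsf{PA}=P_\mu(a)$ and $\mathsf{PA}\cdot\mathsf{MSE}\ge L_\mu(a)$.

*Proof.* Negate both $A$ and $H$ and swap the order of the reports. This preserves the joint law and the value of $X$, and it negates $A+H$. By the parallelogram identity,
$$\mathsf{PA}\cdot\mathsf{MSE}=\mathbb E\big[(\tfrac14\|A+H\|^2+\|\Xi\|^2)\mathbb 1_{\rm accept}\big].$$
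Drop $\|\Xi\|^2$. The law of $(A,H)$ is orthogonally invariant, so the acceptance function may be replaced by $\mu$, both here and in $\mathsf{PA}$. ∎

**Lemma 3.** Let $\mu$ be nonzero on a set of positive measure, and let $u$ be a unit vector. Let $R$ and $R_u$ be the suprema of $\|x\|$ and $\langle x,u\rangle$ on the support of the measure $\mu(x)\,dx$. Then, over $\{a:P(a)>0\}$,
$$\sup M(a)=(R/2+1)^2,\qquad\sup\langle a+h(a),u\rangle=R_u+2 .$$
Neither supremum is attained. Either may be infinite.

The proof is in Appendix B.

Suppose (b) fails. Then there are $\lambda_k\to0$ and complete decoders with outcomes $(m_k,\alpha_k)$ for $Q_{\lambda_k}$, where $m_k<4-\varepsilon$. Let $\mu_k$ be the functions given by Lemma 2. Along a subsequence, $\mu_k\to\mu$ weak-\* in $L^\infty$, and $\mu=1$ almost everywhere on $\mathcal B(2)$.

By Lemma 3, some $a$ has $P_\mu(a)>0$ and $M_\mu(a)>4-\varepsilon$. Lemma 2 and the best-response property give
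$$4-\varepsilon>m_k\alpha_k^{\lambda_k}\ge M_{\mu_k}(a)P_{\mu_k}(a)^{\lambda_k}\longrightarrow M_\mu(a).$$
This is a contradiction. ∎

## V. Proof of Theorem 2

For a given decoder, let $\tilde L(a)$ be the value of $\mathsf{PA}\cdot\mathsf{MSE}$ under $A=a$, with $\tilde L(a)=0$ when $P(a)=0$.

**Lemma 4.** Suppose $m>0$ and $\tilde L\le m\,w_\lambda(P)$ everywhere. Then every strategy has $\mathsf{MSE}\cdot\mathsf{PA}^\lambda\le m$. A strategy attaining equality is concentrated on points where $P>0$ and $\tilde L=m\,w_\lambda(P)$.

*Proof.* The function $w_\lambda$ is concave and satisfies $w_\lambda(p)\le p^{1-\lambda}$ for $p>0$. Hence
$$\mathsf{PA}\cdot\mathsf{MSE}=\int\tilde L\,dg\le m\int w_\lambda(P)\,dg\le m\,\mathsf{PA}^{1-\lambda}.$$
Equality forces $\tilde L=m\,w_\lambda(P)$ almost surely under $g$. It also forces $g\{P=0\}=0$, since deleting that mass would raise PA and leave MSE unchanged. ∎

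### A. The Lower Bound

Let $g^*$ be a best response with outcome $(m,\alpha)$. We may assume $m<\infty$. Take $\mu$ from Lemma 2, and fix $a$ with $p=P_\mu(a)>0$. Let $g$ be uniform on the sphere of radius $\|a\|$, and put $L'=p\,\mathsf{MSE}(g)\ge L_\mu(a)$.

If $\lambda\le1$, comparing $g$ with $g^*$ gives $L'p^{\lambda-1}\le m\alpha^\lambda\le m$.

If $\lambda>1$, the mixture $(1-t)g^*+tg$ has utility
$$\log\big((1-t)\alpha m+tL'\big)+(\lambda-1)\log\big((1-t)\alpha+tp\big).$$
Its derivative at $t=0$ is non-positive, so $L'\le m(\lambda\alpha-(\lambda-1)p)$.

In both cases $L_\mu(a)\le m\,w_\lambda(p)$. This proves (a).

For $\lambda\ge1$, the ratio in (1) is non-decreasing in $\mu$, so $\mu=\mathbb 1_{\mathcal B(2)}$ is optimal. For this $\mu$, the kernels of [1] are by definition $\Phi_N(\|a\|)=P(a)$ and $\Psi_N(\|a\|)=4L(a)$. This proves (c).

### B. Achievability

Choose $m'<m$ and a function $\mu$ allowed in (1) with $L\le m'w_\lambda(P)$ everywhere. On $\mathcal B(1)$ we have $P=1$ and $L(a)=(\|a\|^2+v)/4$. In particular, $m>(1+v)/4$.

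Accept with probability $\mu(X)$. For a small $\varepsilon>0$ and a uniformly random unit vector $\Omega$, use the offset
$$\Xi=\sqrt{b\,\varepsilon^{-N}}\;\Omega\;\mathbb 1\{\|X\|\le\varepsilon\}.$$
Then $\tilde L=L+bs$, where $s(a)$ is the fraction of $\mathcal B(\varepsilon)$ that lies in $a+\mathcal B(1)$.

The function $s$ is continuous. It equals 1 for $\|a\|\le1-\varepsilon$ and vanishes for $\|a\|\ge1+\varepsilon$. For $\|a\|\ge1$ it is at most $1/2$, because $a+\mathcal B(1)$ then lies in a half-space whose boundary contains the origin.

Choose $b>0$ so that $\max_{\mathcal B(1)}\tilde L=m$. Evaluating at $\|a\|=1-\varepsilon$ gives $b\le m-((1-\varepsilon)^2+v)/4$. For $1<\|a\|<1+\varepsilon$, it follows that
$$\tilde L(a)\le\frac{(1+\varepsilon)^2+v}4+\frac b2\le\frac m2+\frac{1+v}8+O(\varepsilon).$$
In this region $P\to1$ uniformly as $\varepsilon\to0$. Hence $\tilde L<m\,w_\lambda(P)$ there when $\varepsilon$ is small. For $\|a\|\ge1+\varepsilon$ we have $\tilde L=L$, so the same strict inequality holds wherever $P>0$.

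By Lemma 4, the best responses are exactly the mixtures of maximizers of $\tilde L$ on $\mathcal B(1)$. All of them have outcome $(m,1)$. This proves (b). ∎

## VI. Proof of Theorem 3

We use two lemmas, proved in Appendices C and D. The first collects standard concentration estimates.

**Lemma 5.** Let $u$ be a unit vector and let $\Omega$ be uniform on the unit sphere. Then, for real $t$,
$$\mathbb Ee^{t\langle u,\Omega\rangle}\le e^{t^2/(2N)},\qquad\mathbb Ee^{t\langle u,H\rangle}\le e^{t^2/(2(N+2))}.$$
If an event $\mathcal A$ has probability $e^{-\ell}$, then
$$\|\mathbb E[H\mid\mathcal A]\|^2\le\frac{2\ell}{N+2},\qquad\mathbb E[1-\|H\|^2\mid\mathcal A]\le\frac{2(1+\ell)}N .$$

The second says that, under any acceptance rule, the adversary can move outward at a controlled cost in liveness.

**Lemma 6.** Let $\mu:\mathbb R^N\to[0,1]$ be measurable. Suppose that $z=\|a\|\ge1$, that $P(a)\ge\alpha>0$, and that
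$$100\sqrt{\log(e/\alpha)/N}\le T\le1/256 .$$
Then some $a'$ satisfies $P(a')\ge e^{-NT^2/3}$ and $4M(a')\ge z^2+1+zT/128$.

### A. Achievability

Under $\mathcal D_m$, let $1<z<3$ and $\ell=\log(1/P(a))$. Combining (3) with Lemmas 1 and 5,
$$\mathbb E[S\mid\text{accept}]\le1+z\sqrt{\frac{2\ell}{N+2}}+\gamma\Big(3-\frac{z^2}3\Big)\le1+3\gamma+\frac{3\ell}{2\gamma(N+2)} .$$
The second step is the AM–GM inequality.

We have $1+3\gamma<m$, and (2) says that $3/(2\gamma(N+2))\le\lambda m$. So the error is less than $m(1+\lambda\ell)\le mP(a)^{-\lambda}$. Together with (4) and Lemma 4, this shows that $A=0$ is the unique best response.

Since $3(4-v)\le11$, the value $m=1+11/(2\lambda N)$ satisfies (2). Using it when it is at most 4, and Theorem 1(a) otherwise, Theorem 2(a) gives
$$m_N^*(\lambda)\le1+\min\Big\{3,\frac{11}{2\lambda N}\Big\}\le1+\frac9{1+\lambda N}.$$

### B. The Lower Bound

Let $\mu=1$ on $\mathcal B(2)$, and take $\|a\|^2=3$. Whenever $\langle a,H\rangle\ge0$ we have $\|a-H\|\le2$, so $P(a)\ge1/2$.

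Put $c=1/128000$ and $T=1/(256(1+\lambda N))$. If $1+\lambda N\le c\sqrt N$, then $T\ge500/\sqrt N$, so Lemma 6 applies with $\alpha=1/2$. It gives $a'$ with $M(a')\ge1+T/300$ and
$$\lambda\log\frac1{P(a')}\le\frac{\lambda NT^2}3\le\frac T{768}.$$
Therefore
$$\log\big(M(a')P(a')^\lambda\big)\ge\frac T{301}-\frac T{768}\ge\frac T{500}=\frac c{1+\lambda N}.$$
The bound holds for every $\mu$ in (1), which proves (b). ∎

## VII. Proof of Theorem 4

### A. The Lower Bound

Let $(m,\alpha)$ be an outcome with $\alpha\ge\alpha_0$ and $m<\infty$. Apply Lemma 4 with the constant $m\alpha^\lambda$. It shows that the best response is concentrated on maximizers of $MP^\lambda$. One of them, say $a$, has $P(a)\ge\alpha$. Hence $M(a)\le m$, and
$$M(y)\le M(a)P(y)^{-\lambda}\quad\text{whenever }P(y)>0.\tag{5}$$

On $\mathcal B(1)$ we have $P=1$ and $M(y)=(\|y\|^2+v)/4$. Thus $z=\|a\|\ge1$ and $M(a)\ge1/3$. Also $M(a)\le(z+1)^2/4\le z^2$. It remains to bound $\lambda^2NM(a)$ below.

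*Large $N$.* Put $\Lambda=\log(e/\alpha_0)$ and $T=1000\sqrt{\Lambda/N}$. Suppose $N$ is large enough that $T\le1/256$. By Lemma 5,
$$4M(a)\le z^2+1+2z\sqrt{2\Lambda/N}\le z^2+1+zT/256 .$$
Lemma 6 gives $a'$ with $M(a')\ge M(a)+zT/1024$ and $P(a')\ge e^{-K}$, where $K=10^6\Lambda/3$. Using $z\ge\sqrt{M(a)}$, then (5), then $\lambda\le1$,
$$1+\frac T{1024\sqrt{M(a)}}\le\frac{M(a')}{M(a)}\le e^{\lambda K}\le1+\lambda e^K .$$
So $\lambda^2NM(a)$ is at least a positive constant depending only on $\alpha_0$.

*The remaining dimensions.* There are finitely many, so fix one. Suppose that a sequence of instances $(\lambda_k,\mu_k,a_k)$ as above has $\lambda_k^2M_k(a_k)\to0$. Then $\lambda_k\to0$.

Put $z_k=\|a_k\|$. Pass to a subsequence along which $\mu_k(a_k+\cdot)\to\nu$ weak-\*, $a_k/z_k\to u$, and $z_k\to z\in[1,\infty]$. Then $P_\nu(0)\ge\alpha_0$. For each fixed $y$ with $P_\nu(y)>0$, inequality (5) gives
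$$\frac{M_k(a_k+y)-M_k(a_k)}{z_k}\le O\Big(\frac{\lambda_kM_k(a_k)}{z_k}\Big)\le O\Big(\lambda_k\sqrt{M_k(a_k)}\Big)\longrightarrow0.\tag{6}$$

If $z<\infty$, put $\mu=\nu(\cdot-zu)$. Then (6) says that $M_\mu$ attains its supremum at $zu$.

If $z=\infty$, then $4M_k(a_k+y)=z_k^2+2z_k\langle y+h_\nu(y),u\rangle+o(z_k)$. Now (6) says that $\langle y+h_\nu(y),u\rangle$ attains its supremum at $y=0$.

Both conclusions contradict Lemma 3. This proves (a).

### B. Achievability

Put $\ell_0=\log(1/\alpha_0)$, and choose $J>0$ with $1-e^{-J^2/2}\ge\max\{\alpha_0^{1/4},1/e\}$. Take
$$\eta=C\max\{1,1/(\lambda\sqrt N)\},$$
where $C\ge2J+2$ is large in terms of $\alpha_0$. Then $1/(\eta\sqrt N)\le\lambda/C$.

First take $\|a\|^2=\eta^2-1-2J\eta/\sqrt N$. The reports are accepted whenever $\langle a,H\rangle\ge-J\eta/\sqrt N$. Lemma 5 and Chernoff's bound give $P(a)\ge1-e^{-J^2/2}$. By Lemma 5 again,
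$$4M(a)\ge\|a\|^2-2\eta\sqrt{2/N}+1-4/N\ge\eta^2\big(1-(2J+5)\lambda/C\big).$$
For large $C$, this strategy has utility at least $\log(\eta^2/4)-\lambda\ell_0/2$.

Next take any $a$ with $\ell_0<\ell=\log(1/P(a))<\infty$. Then $\|a\|\le2\eta$. Since $\|a+H\|^2=\|a-H\|^2+4\langle a,H\rangle$, Lemma 5 gives $M(a)\le\eta^2/4+2\eta\sqrt{2\ell/N}$. For $C\ge24/\sqrt{\ell_0}$, the utility of $a$ is thus at most
$$\log(\eta^2/4)+\lambda\big(12\sqrt\ell/C-\ell\big)<\log(\eta^2/4)-\lambda\ell_0/2 .$$

The function $MP^\lambda$, extended by zero, is continuous with compact support. It therefore has maximizers, and we have shown that all of them satisfy $P\ge\alpha_0$. By Lemma 4, every best response is a mixture of them. Its error is at most $(\eta/2+1)^2\le\eta^2$, which proves (b). ∎

## VIII. Illustrative Examples

The table compares the equilibria computed in [1] with our decoders. Pairs are $(\mathsf{MSE},\mathsf{PA})$. The values of $m$ come from (2). The last column takes $\mu=\mathbb 1_{\mathcal B(2)}$ in (1) and uses the numerical best responses at $\eta=2$ reported in [1].

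| Example in [1] | $N$ | $\lambda$ | Equilibrium in [1] | $\mathcal D_4$ | $\mathcal D_m$ | Upper bound on $m_N^*$ |
|---|---|---|---|---|---|---|
| 1 | 2 | 0.85 | (5.54, 0.80) | (4, 1) | (1.84, 1) | 0.81 |
| 2, Case 1 | 25 | 0.2 | (4.24, 0.54) | (4, 1) | (1.56, 1) | 1.03 |
| 2, Case 2 | 25 | 0.2 | (1.38, 0.23) | (4, 1) | (1.56, 1) | 1.03 |
| 3 | 250 | 0.1 | (13.47, 0.88) | (4, 1) | (1.16, 1) | 0.98 |

The decoder $\mathcal D_4$ uses neither player's utility, yet it improves the DC's utility in all four cases. The values rise from 14.40 to 21, from 0.261 to 0.5, from 0.166 to 0.25, and from −3.82 to −1.39.

The scalar experiment in [5] has $Q_{\rm DC}=-\mathsf{MSE}+200\,\mathsf{PA}$ and learns a threshold whose optimal utility is 44.79. A DC able to commit to $\mathcal D_4$ obtains 196 from the first round.

The decoders that approach the last column use rare, large offsets. The offset of $\mathcal D_m$ never exceeds $\sqrt5$.

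## IX. Conclusion and Future Works

In the two-node game with uniform ball noise, commitment to the estimator removes both the loss of liveness and the need to know the adversary's utility. Among complete translation-equivariant decoders, the price is exactly $4\Delta^2$. For $Q_\lambda$ with small $\lambda$, no acceptance rule can substitute for this commitment.

Two questions remain open here.

1. **An explicit optimum for $\lambda<1$.** We have not solved (1) in closed form. It would be interesting to determine the limit of $m_N^*(\theta/N)$ as $N\to\infty$.
2. **More nodes and other codes.** Our results cover two-fold repetition only. In larger systems, one offset must reward cooperation by coalitions of unknown size.

## Appendix A: Proof of Lemma 1

Rotate so that $a=(z,0,\dots,0)$, and condition on the last $N-1$ coordinates of $H$. Let $r$ be their norm, and put $p=\sqrt{1-r^2}\le1$ and $q=\sqrt{p^2+3}$.

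Then $t=z-H^{(1)}$ is uniform on $[z-p,z+p]\subset[0,\infty)$. Acceptance means $t\le q$, and $4-\|a-H\|^2=q^2-t^2$.

If $z+p\le q$, the conditional mean is
$$q^2-z^2-p^2/3=3+2p^2/3-z^2\le3-z^2/3,$$
because $p\le1\le z$.

If $z-p<q<z+p$, the conditional mean given acceptance is
$$q^2-\frac{q^2+q(z-p)+(z-p)^2}3=\frac{6+p^2+pq+z(2p-q)-z^2}3\le\frac{9-z^2}3,$$
because $p^2+pq\le3$ and $q\ge2p$.

If $q\le z-p$, acceptance has probability zero. Averaging over the conditioning completes the proof. ∎

## Appendix B: Proof of Lemma 3

Write $x=a-H$, so that $a+H=x+2H=2a-x$. Almost surely $\|H\|<1$, and an accepted $x$ lies in the support. Hence both quantities are finite and strictly below the claimed values.

If $x_0$ is in the support and $\|a-x_0\|<1$, then $P(a)>0$.

For finite $R$, take $x_0$ in the support with $\|x_0\|=R$, and put $a=x_0+(1-\varepsilon)x_0/R$. Almost every accepted $x$ has $\|a-x/2\|\ge R/2+1-\varepsilon$.

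For finite $R_u$, take $x_0$ in the support with $\langle x_0,u\rangle\ge R_u-\varepsilon$, and put $a=x_0+(1-\varepsilon)u$. Almost every accepted $x$ has $\langle2a-x,u\rangle\ge R_u+2-4\varepsilon$.

In the infinite cases, take $a$ in the support and use $\|a+H\|\ge\|a\|-1$ or $\langle a+H,u\rangle\ge\langle a,u\rangle-1$. ∎

## Appendix C: Proof of Lemma 5

The odd moments of $\langle u,\Omega\rangle$ vanish, and the $2k$th moment is
$$\frac{(2k-1)!!}{N(N+2)\cdots(N+2k-2)}\le\frac{(2k-1)!!}{N^k}.$$
This gives the first bound. The second follows because $H$ has the law of the first $N$ coordinates of a uniform unit vector in $\mathbb R^{N+2}$.

For $t>0$, Jensen's inequality gives $t\,\mathbb E[\langle u,H\rangle\mid\mathcal A]\le\ell+t^2/(2(N+2))$. Optimizing over $t$ and $u$ gives the third bound.

Finally, $E=-N\log\|H\|$ is a standard exponential variable, and $1-\|H\|^2\le2E/N$. The fourth bound follows from $\mathbb E[E\mid\mathcal A]\le\ell+e^\ell\,\mathbb E(E-\ell)_+=\ell+1$. ∎

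## Appendix D: Proof of Lemma 6

Define
$$W(y)=\mathbb E\big[(1-\|H\|^2)\mu(y-H)\big]=\frac1{\operatorname{vol}\mathcal B(1)}\int\big(1-\|y-x\|^2\big)_+\,\mu(x)\,dx .$$
Differentiating under the integral gives $\nabla W=-2Ph$ wherever $P>0$. This is the analogue for the ball of Stein's identity [13]. By $1-v\le2/N$ and Lemma 5,
$$W\le\frac2N,\qquad W\le\frac{2P\,(1+\log(1/P))}N\le\frac{4\sqrt P}N.\tag{7}$$

**Step 1: A reverse bound on average.** Let $Z$ be uniform on the sphere of radius $1/(2\sqrt N)$. We claim that, for every $y$,
$$\mathbb EW(y+Z)\ge\frac{P(y)}{4N}.\tag{8}$$

Fix $n\in\mathcal B(1)$. Write $1-\|n+Z\|^2=b+\xi$, where $b=1-\|n\|^2-1/(4N)$ and $\xi=-2\langle n,Z\rangle$ is symmetric. Comparison with a Gaussian vector gives $\mathbb E|\langle u,\Omega\rangle|\ge\sqrt{2/(\pi N)}$, so $\mathbb E|\xi|\ge3\|n\|/(4N)$. Thus
$$2\,\mathbb E(b+\xi)_+=b+\mathbb E|b+\xi|\ge b+\mathbb E|\xi|\ge1-\|n\|^2+\frac{3\|n\|-1}{4N}\ge\frac1{2N}.$$
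The last step follows from concavity in $\|n\|$, by checking $\|n\|=0$ and $\|n\|=1$. Taking $n=y-x$ and integrating against $\mu(x)\,dx$ proves (8).

**Step 2: Choosing $a'$.** Put $u=a/z$ and $y_0=a+Tu$. Let $a'$ maximize
$$F(y)=W(y)\,e^{-N\|y-y_0\|^2/8},$$
and put $d=y_0-a'$. A maximizer exists because $F$ is continuous and vanishes at infinity.

By (8), some point within distance $1/(2\sqrt N)\le T/200$ of $a$ has $W\ge\alpha/(4N)$. Hence
$$F(a')\ge\frac\alpha{4N}\,e^{-1.011NT^2/8}.$$
Recall that $\log(e/\alpha)\le NT^2/10^4$. The two bounds in (7) now give
$$\|d\|^2\le1.011T^2+\frac{8\log(8/\alpha)}N\le(1.007T)^2,$$
$$\log\frac1{P(a')}\le\frac{1.011NT^2}4+2\log\frac{16}\alpha\le\frac{NT^2}3 .$$
This proves the claim about $P(a')$. Write $h=h(a')$. By Lemma 5,
$$\|h\|^2\le\tfrac23T^2,\qquad\mathbb E\big[\|H\|^2\mid\text{accept at }a'\big]\ge1-T^2.\tag{9}$$

**Step 3: The accepted honest noise points toward $y_0$.** The condition $\nabla F(a')=0$ reads
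$$h=\kappa d,\qquad\kappa=\frac{NW(a')}{8P(a')} .$$
By maximality of $F(a')$ and Lemma 5,
$$\mathbb EW(a'+Z)\le W(a')\,e^{1/32}\,\mathbb Ee^{-N\langle d,Z\rangle/4}\le W(a')\,e^{1/32+\|d\|^2/128}\le2W(a').$$
Comparing with (8) gives $\kappa\ge1/64$.

**Step 4: The gain in error.** We have
$$\langle a'+h,u\rangle=z+T-(1-\kappa)\langle d,u\rangle .$$
If $\kappa\le1$, then $|(1-\kappa)\langle d,u\rangle|\le\frac{63}{64}\cdot1.007\,T\le\frac{127}{128}T$. If $\kappa>1$, the same quantity is at most $\|h\|\le\frac56T$. In either case, $\|a'+h\|\ge z+T/128$.

Using (9),
$$4M(a')=\|a'+h\|^2+\mathbb E\big[\|H\|^2\mid\text{accept at }a'\big]-\|h\|^2\ge z^2+1+\frac{zT}{64}-2T^2 .$$
Since $z\ge1$ and $T\le1/256$, this is at least $z^2+1+zT/128$. ∎

## References

[1] H. Akbari Nodehi, P. Moradi, S. Mohajer, and M. A. Maddah-Ali, "Game of coding for vector-valued computations," arXiv:2602.04810, 2026.

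[2] H. Akbari Nodehi, V. R. Cadambe, and M. A. Maddah-Ali, "Game of coding: Beyond honest-majority assumptions," arXiv:2401.16643, 2024.

[3] H. Akbari Nodehi, V. R. Cadambe, and M. A. Maddah-Ali, "Game of coding: Sybil resistant decentralized machine learning with minimal trust assumption," arXiv:2410.05540, 2024.

[4] H. Akbari Nodehi, P. Moradi, and M. A. Maddah-Ali, "Game of coding with an unknown adversary," arXiv:2502.07109, 2025.

[5] H. Akbari Nodehi, P. Moradi, and M. A. Maddah-Ali, "Learning from acceptance: Cumulative regret in the game of coding," arXiv:2605.09754, 2026.

[6] H. Akbari Nodehi and M. A. Maddah-Ali, "Game of coding under computation-dependent adversarial noise," arXiv:2607.23318, 2026.

[7] H. Akbari Nodehi, P. Moradi, S. Mohajer, and M. A. Maddah-Ali, "VISTA: Decentralized machine learning in adversary dominated environments," arXiv:2605.07841, 2026.

[8] J. D. Hartline and T. Roughgarden, "Optimal mechanism design and money burning," STOC, 2008.

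[9] A. Frankel and N. Kartik, "Improving information from manipulable data," *Journal of the European Economic Association*, 2022.

[10] Y. Chen, X. Zhu, and K. Kandasamy, "Mechanism design for collaborative normal mean estimation," NeurIPS, 2023.

[11] F. E. Dorner, N. Konstantinov, G. Pashaliev, and M. Vechev, "Incentivizing honesty among competitors in collaborative learning and optimization," NeurIPS, 2023.

[12] Y. Cai, C. Daskalakis, and C. Papadimitriou, "Optimum statistical estimation with strategic data sources," COLT, 2015.

[13] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Annals of Statistics*, 1981.
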